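# Adaptive estimation of the invariant density of a reflected diffusion on a rough domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** Density estimators for dependent data on polygons and other rough domains have been motivated by reflected diffusions, and analysed under the assumption that the density is smooth up to the boundary. We ask what happens when smoothness is assumed only for the coefficients of the diffusion. The invariant density can then be singular. On every non-convex simple polygon, for a dense set of smooth compactly supported drifts, the best boundary kernel estimator converges more slowly than $n^{-1/3}$. We prove that these singularities nevertheless have no minimax cost. On every bounded domain with an interior cone condition, we construct one orthonormal system in which the invariant densities associated with $s$-Hölder drifts are approximated as well as $(s+1)$-Hölder functions, for all $s>0$ at once. This yields an estimator without tuning parameters that converges at the rate $n^{-(s+1)/(2s+2+d)}$ when the sampling step is fixed. More generally, we determine the minimax rate uniformly in the sampling step, and the same estimator attains it with no logarithmic loss. The diffusion matrix is unknown and the process need not be reversible.

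**MSC 2020 subject classifications:** Primary 62G07, 62M05; secondary 60J60, 41A46.

**Keywords and phrases:** Reflected diffusion, invariant density, corner singularities, adaptive estimation, Kolmogorov widths.

## 1. Introduction

We consider the estimation of the invariant density $f$ of a diffusion reflected at the boundary of a known bounded domain $\mathcal D\subset\mathbb R^d$, $d\ge2$, from $n$ equally spaced observations of one trajectory. Such processes describe animals moving inside a fenced region, and fences have corners. Our objective is to find out what a rough boundary costs when the coefficients of the diffusion are smooth.

Estimation on bounded domains is well understood when smoothness is imposed on the density itself. Müller and Stadtmüller (1999) constructed multivariate boundary kernels. Bertin, Klutchnikoff, León and Prieur (2020), referred to below as BKLP, obtained the rate $n^{-\gamma/(2\gamma+d)}$ adaptively for $\gamma$-Hölder densities and $\beta$-mixing data, on a class of domains that contains all simple polygons. They applied their method to elephant trajectories, modelled by a reflected diffusion, in a park approximated by a polygon. Bertin, Klutchnikoff and Ouimet (2023) and Bertin and Klutchnikoff (2026) studied pointwise estimation on more complicated domains.

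For diffusions on $\mathbb R^d$ with a Hölder invariant density, rates were obtained by Dalalyan and Reiß (2007), Strauch (2018) and Amorino and Gloter (2021, 2022a, 2022b). Cattiaux et al. (2017) and Cholaquidis et al. (2016) studied kernel estimators for diffusions reflected in smooth domains. Gobet et al. (2004) and Nickl (2024) estimated the coefficients, on an interval and on a smooth convex domain respectively.

These two lines of work combine well in two situations. If the boundary is smooth, Schauder theory gives $f$ one more derivative than the drift. If the diffusion matrix is the identity and the drift is a gradient $\nabla U/2$, as in the simulations of BKLP, then $f\propto e^U$ on any domain. In general, however, $f$ solves an elliptic boundary value problem. Solutions of such problems have corner singularities (Grisvard, 1985), and on Lipschitz or $C^1$ domains their Sobolev and Besov regularity is limited (Dahlke and DeVore, 1997; Costabel, 2019; Cioica-Licht and Weimar, 2020). This leads to a question that, to our knowledge, has not been considered. *On the domains allowed by BKLP, is the minimax rate governed by the smoothness of the drift or by the much lower smoothness of the density?*

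We prove that the drift governs it. For an $s$-Hölder drift, the rate on every such domain is that of an $(s+1)$-Hölder density, at every sampling frequency, and it is attained adaptively (Theorems 5 and 6). We also prove that the usual families of estimators are limited by the density. This holds for the boundary kernels of BKLP, whatever their order (Theorem 7), and for piecewise polynomials on freely chosen rectangular partitions (Theorem 8).

The main step is an approximation result (Proposition 2). Spaces adapted to an elliptic operator are familiar in numerical analysis (Babuška and Lipton, 2011; Bachmayr and Cohen, 2017). Cohen and DeVore (2016) showed that Kolmogorov widths pass from the coefficients of an equation to its solutions with a loss of slightly more than one in the exponent, and Li and Zhang (2026) obtained a nearly optimal version of this principle. We need the endpoint exponent, with spaces that do not depend on $s$. We obtain it by combining the localization used by Cohen and DeVore with a recursive sparse product in the spirit of Smolyak (1963).

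Section 2 presents the model and Section 3 the estimator. The main results are stated in Section 4, and the limitations of classical estimators in Section 5. All proofs are gathered in Section 6.

## 2. Statistical framework

Throughout, $\mathcal D$ is an open subset of the cube $\mathcal Q=[-R,R]^d$. We write $\|\cdot\|_p$ for the norm of $\mathbb L_p=\mathbb L_p(\mathcal D)$, and $H^1$ for the space of $u\in\mathbb L_2$ with $\nabla u\in\mathbb L_2^d$. Vectors carry the Euclidean norm and matrices the operator norm. The volume of a set $E$ is $|E|$.

### 2.1. Assumptions on the process

For $\sigma=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let $|g|_\sigma$ be the Hölder norm on $\mathcal Q$. It is the maximum of the sup-norms of the derivatives of order at most $k$ and of the $\alpha$-Hölder constants of those of order $k$.

For $s>0$ and $L\ge1$, let $\Sigma(s,L)$ be the set of pairs $(a,b)$, consisting of a symmetric matrix field and a vector field on $\mathcal Q$, such that
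$$a\succeq L^{-1}I,\qquad |a|_{s+1}\le L,\qquad |b|_s\le L .$$
We always write $\gamma=s+1$.

The diffusion has generator $\mathcal L=\frac12\operatorname{div}(a\nabla\,\cdot)+b\cdot\nabla$ and is reflected in the conormal direction. Since the boundary is rough, we define $\mathcal L$ through the closed sectorial form
$$\mathcal E(u,v)=\frac12\int_{\mathcal D}a\nabla u\cdot\nabla\bar v-\int_{\mathcal D}(b\cdot\nabla u)\,\bar v,\qquad u,v\in H^1 .$$
The semigroup $P_t=e^{t\mathcal L}$ is holomorphic on $\mathbb L_2$, preserves positivity and satisfies $P_t1=1$ (Ouhabaz, 2005, Chapters 1 and 4). An invariant density is a function $f\in H^1$ with $\int f=1$ and
$$\int_{\mathcal D}(a\nabla f-2bf)\cdot\nabla v=0\qquad\text{for all }v\in H^1. \tag{1}$$

**Example 1.** If $a=I$ and $\mathcal D$ is Lipschitz, then $P_t$ is the semigroup of the normally reflected Brownian motion with drift $b$ (Bass and Hsu, 1990, and Girsanov's theorem). This is the process used to model animal movement in the papers cited above.

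### 2.2. Geometric assumptions on the domain

We use exactly the two geometric conditions of BKLP.

**Assumption 1.** *The open set $\mathcal D$ is non-empty and connected.*

**Assumption 2.** *There are $r\in(0,1)$ and matrices $\mathbf A_1,\dots,\mathbf A_\kappa$ of determinant $\pm1$ such that, for each $x\in\mathcal D$, one of them, denoted by $A_x$, satisfies $x+A_x^{-1}([0,r]^d)\subset\mathcal D$.*

Both assumptions are in force from now on. We fix a measurable choice of $A_x$ and put $\mathcal D_j=\{x\in\mathcal D:A_x=\mathbf A_j\}$.

**Example 2.** Every bounded Lipschitz domain is allowed. Its closure is covered by finitely many open sets, in each of which a fixed cone can be placed inside $\mathcal D$ at every point of $\mathcal D$. It suffices to inscribe parallelepipeds of equal volume in these cones.

**Proposition 1.** *Let $(a,b)\in\Sigma(s,L)$. The invariant density $f$ exists and is unique. There are $C,c>0$, depending only on $\mathcal D$ and $L$, such that:*

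i) *$C^{-1}\le f\le C$ and $\|\nabla f\|_2\le C$;*

ii) *$\operatorname{Var}_f(P_tu)\le e^{-2ct}\operatorname{Var}_f(u)$ for $u\in\mathbb L_2$ and $t\ge0$, where $\operatorname{Var}_f$ is the variance under $f$;*

iii) *$\|P_t\|_{1\to2}\le Ct^{-d/4}$ for $0<t\le1$, and $\|P_t\|_{1\to\infty}\le C$ for $t\ge1$.*

Thus a rough boundary does not harm boundedness or mixing. Only the smoothness of $f$ is at stake.

### 2.3. Framework

By iii), $P_t$ is a Hilbert–Schmidt operator, with a kernel $p_t\ge0$. We observe the stationary process at $n$ times separated by a known step $\delta\in(0,1]$. The sample $(X_1,\dots,X_n)$ has density $f(x_1)\prod_{i<n}p_\delta(x_i,x_{i+1})$. We put $T=n\delta$ and assume that $T\ge3$. The risk of an estimator $\tilde f$ is
$$R_n(\tilde f,f)=\big(\mathbf E\|\tilde f-f\|_2^2\big)^{1/2},$$
where the expectation is taken under $(a,b)$. The minimax rate over $\Sigma(s,L)$ will be
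$$\rho_{n,\delta}(\gamma)=n^{-\gamma/(2\gamma+d)}+\begin{cases}(\log T/T)^{1/2}&\text{if }d=2,\\ T^{-\gamma/(2\gamma+d-2)}&\text{if }d\ge3.\end{cases}$$

## 3. Statistical procedure

### 3.1. Family of estimators

We use projection estimators on spaces that depend only on $\mathcal D$ and the enclosing cube. They are built from three ingredients.

- Let $\phi_0,\phi_1,\dots$ be orthonormal eigenfunctions of the non-negative Neumann Laplacian $\Lambda$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ (see Lemma 9). Put $E_j=\operatorname{span}(\phi_0,\dots,\phi_{2^j-1})$.
- Let $\mathcal P_k$ be the space of polynomials of degree less than $\lfloor2^{k/d}\rfloor$ in each variable. Its dimension is at most $2^k$.
- Let $a^{(1)},a^{(2)},\dots$ enumerate the symmetric matrix fields that are positive definite on $\mathcal Q$ and whose entries are polynomials with rational coefficients. For $F\in\mathbb L_2^d$, let $G_iF$ be the function $u\in H^1$ with zero integral such that $\int a^{(i)}\nabla u\cdot\nabla v=\int F\cdot\nabla v$ for all $v\in H^1$.

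Put $\tau(l)=\lceil\log_2(8d^2(l+1)^2)\rceil$. Set $W_j^i=\{0\}$ for $j<0$ and, recursively for $j\ge0$,
$$W^i_j=E_j+\sum_{l=0}^jG_i\big(\mathcal P_{j-l}^{\,d}\,W^i_{l-\tau(l)}\big)+\sum_{k=0}^jG_i\big(\mathcal P_k^{\,d\times d}\,\nabla W^i_{j-k-\tau(k)}\big). \tag{2}$$
Here a product of two spaces means the span of the products of their elements. Finally, define
$$V_j=\sum_{i\ge1}W^i_{j-i-1},\qquad j\ge0 .$$
We write $\Pi_V$ for the orthogonal projection of $\mathbb L_2$ onto a subspace $V$.

**Proposition 2.** *The spaces $V_j$ are nested and $\dim V_j\le2^j$. For every $s>0$ and $L\ge1$ there is a constant $C$ such that, for all $(a,b)\in\Sigma(s,L)$ and $j\ge0$,*
$$\|f-\Pi_{V_j}f\|_2\le C\,2^{-j\gamma/d}.$$

**Remark 1.** The construction comes from rewriting (1) as
$$f=|\mathcal D|^{-1}+G_i\big(2bf+(a^{(i)}-a)\nabla f\big). \tag{3}$$
A product of two factors that can be approximated at different polynomial rates can be approximated at the slower rate, with no logarithmic loss. In $bf$ the better factor is $f$, and in $(a^{(i)}-a)\nabla f$ it is the coefficient. No description of the singularities is needed, which matters because their exponents depend on the unknown $a$. In Example 1, a single operator $G_i$ suffices and the last sum in (2) can be dropped.

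Let $m=\lfloor n/3\rfloor$. For a finite-dimensional space $V\subset\mathbb L_2$ with orthonormal basis $(e_k)$, define
$$\hat f_V=\sum_k\Big(\frac1m\sum_{i=1}^me_k(X_i)\Big)e_k,\qquad\text{and put}\qquad\hat f_j=\hat f_{V_j}.$$

**Proposition 3.** *Let $\omega(N)=\log(eN)$ if $d=2$, and $\omega(N)=N^{1-2/d}$ if $d\ge3$. There is a constant $C$, depending only on $\mathcal D$ and $L$, such that for all $(a,b)\in\Sigma(s,L)$, all $N\ge1$ and every space $V$ of dimension at most $N$,*
$$\mathbf E\|\hat f_V-\Pi_Vf\|_2^2\le C\Big(\frac Nn+\frac{\omega(N)}T\Big).$$

### 3.2. Selection rule

We select $j$ by hold-out (see Arlot and Celisse, 2010), leaving the middle third of the trajectory unused. With $J=\lceil\log_2T\rceil$, the final estimator is
$$\widehat f=\hat f_{\hat\jmath},\qquad\hat\jmath\in\operatorname*{arg\,min}_{0\le j\le J}\Big(\|\hat f_j\|_2^2-\frac2m\sum_{i=n-m+1}^n\hat f_j(X_i)\Big).$$
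It requires no knowledge of $s$, $L$ or the mixing rate.

## 4. Main results

**Theorem 4 (Oracle inequality).** *There is a constant $\Upsilon$, depending only on $\mathcal D$ and $L$, such that for all $(a,b)\in\Sigma(s,L)$,*
$$R_n(\widehat f,f)\le\min_{0\le j\le J}R_n(\hat f_j,f)+\Upsilon\Big(\frac{\log T}T\Big)^{1/2}.$$

**Theorem 5 (Adaptive estimation).** *For every $s>0$ and $L\ge1$ there is a constant $C$ such that, whenever $0<\delta\le1$ and $n\delta\ge3$,*
$$\sup_{(a,b)\in\Sigma(s,L)}R_n(\widehat f,f)\le C\rho_{n,\delta}(s+1).$$

**Theorem 6 (Lower bound).** *For every $s>0$ and $L\ge1$ there are $c,T_0>0$ such that, whenever $0<\delta\le1$ and $n\delta\ge T_0$,*
$$\inf_{\tilde f}\ \sup_{(a,b)\in\Sigma(s,L)}R_n(\tilde f,f)\ge c\rho_{n,\delta}(s+1).$$
*The infimum is over all estimators, and the bound already holds for $a=I$ and gradient drifts.*

For fixed $\delta$, the minimax rate is therefore $n^{-(s+1)/(2s+2+d)}$ on every domain considered by BKLP.

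**Remark 2.** The two regimes in $\rho_{n,\delta}$ are those found on $\mathbb R^d$ for pointwise estimation of a density that is $\gamma$-Hölder (Amorino and Gloter, 2022a). Lower bounds for independent data do not imply Theorem 6, because the transitions also carry information on $f$. Amorino and Gloter (2022b) controlled this information in dimension one by Malliavin calculus. Our argument uses only Neumann eigenvalues and complex perturbation, so it tolerates a rough boundary.

**Remark 3.** These results concern rates. The constant in Proposition 2 is large, and computing $V_j$ requires solving Neumann problems. We make no claim about the numerical performance of this particular construction.

## 5. Limitations of classical estimators

In this section $d=2$ and $a=I$. The drift belongs to $C_c^\infty(\mathcal D)^2$, so that for fixed $\delta$ Theorem 5 gives
$$R_n(\widehat f,f)=O(n^{-1/2+\varepsilon})\qquad\text{for every }\varepsilon>0 .$$

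Call a kernel any bounded measurable function $K$ supported in $[0,1]^2$ with integral one. The estimators of BKLP have the form
$$\hat f_{K,h}(x)=\frac1{nh^2}\sum_{i=1}^nK\big(A_x(X_i-x)/h\big).$$

**Theorem 7.** *Let $\mathcal D$ be the interior of a simple polygon with an interior angle $\vartheta$ such that $\mu=\pi/\vartheta$ is not an integer. Fix $\delta$. For each $b$ in a dense subset of $C_c^\infty(\mathcal D)^2$ there are $c,h_0>0$ such that, for $n$ large enough,*
$$\inf_K\ \inf_{0<h\le h_0}R_n(\hat f_{K,h},f)\ge c\,n^{-(1+\mu)/(4+2\mu)} .$$

The kernel and the bandwidth are deterministic, but they may depend on $n$ and $f$. The bound thus applies to the oracle that the selection rule of BKLP is designed to mimic. Since exterior angles add up to $2\pi$, the only polygons excluded are rectangles and three shapes of triangle. At a re-entrant corner we have $\mu<1$ and the exponent is smaller than $1/3$. The proof shows that $f$ is then not even Lipschitz.

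One may hope to repair this by refining locally, for instance by selecting a partition as in Akakpo (2012). This does not suffice on all admissible domains.

**Theorem 8.** *For each $\mu\in(1,2)$ there are a $C^1$ domain $\mathcal D$ and a drift $b\in C_c^\infty(\mathcal D)^2$ with the following property. For each $\nu\ge1$ there is $c>0$ such that, for every $N\ge1$,*
$$\|f-g\|_2\ge cN^{-\mu-1/2}$$
*whenever $g$ is a polynomial of degree less than $\nu$ on each of $N$ axis-parallel rectangles that partition $\mathcal Q$.*

For such models, the usual benchmark $(\text{bias}^2+N/n)^{1/2}$ is at least of order $n^{-(2\mu+1)/(4\mu+4)}$. This exponent tends to $3/8$ as $\mu\to1$.

## 6. Proofs

### 6.1. Notation and technical lemmas

Positive constants $C,c$ may change from line to line. In Sections 6.2–6.6 they do not depend on $n$, $\delta$ or the pair $(a,b)\in\Sigma(s,L)$. We write $\|\cdot\|_{S_p}$ for Schatten norms, so that $S_1$ is the trace class and $S_2$ the Hilbert–Schmidt class. The following lemmas are proved in Section 6.9.

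**Lemma 9.** *The operator $\Lambda$ has compact resolvent and $\lambda_k\ge ck^{2/d}$. For $u\in H^1$ and $0<h\le r$,*
$$\|u\|_2\le Ch\|\nabla u\|_2+\sqrt\kappa\,h^{-d/2}\|u\|_1. \tag{4}$$
*If moreover $|\{u\ne0\}|\le|\mathcal D|/2$, then*
$$\|u\|_2\le C|\{u\ne0\}|^{1/d}\|\nabla u\|_2. \tag{5}$$

The form $\mathcal E$ also defines a semigroup when $b$ is bounded and complex-valued.

**Lemma 10.** *Let $g\in C^1(\mathcal Q)$ and a vector field $\beta$ be complex-valued, with $\|g\|_\infty\le1/5$ and $\sqrt\delta\|\beta\|_\infty\le B$. For $a=I$ and $b=\beta+\nabla g/2$, the operator $P_\delta$ has a kernel $p$ such that*
$$\iint|p|^2\le C\delta^{-d/2},\qquad\iint|p|\le C,$$
*where $C$ depends only on $\mathcal D$ and $B$.*

**Lemma 11.** *Let $\mathcal U$ be a finite-dimensional space of real functions in $C^1(\mathcal Q)$. Let $p_U$ be the kernel of $P_\delta$ for $a=I$ and $b=\nabla U/2$. The map $U\mapsto p_U$ is real-analytic from $\mathcal U$ to $\mathbb L_2(\mathcal D^2)$. If $\|\nabla U\|_\infty\le1$, its derivative $\dot p$ at $U$ in a direction $u\in\mathcal U$ vanishes almost everywhere on $\{p_U=0\}$, and*
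$$\iint_{\{p_U>0\}}\frac{\dot p^2}{p_U}\le C\min\big(\|u\|_\infty^2,\ \delta\|\nabla u\|_\infty^2\big),$$
*where $C$ depends only on $\mathcal D$.*

**Lemma 12.** *Let $\mathcal D\subset\mathbb C$ be simply connected, and let $\varphi$ map it conformally onto the unit disc. Let $a=I$, and let $b_0\in C_c^\infty(\mathcal D)^2$ have invariant density $f_0$. For small $\varepsilon$ there are drifts $b_\varepsilon$, converging to $b_0$ in $C_c^\infty(\mathcal D)^2$ as $\varepsilon\to0$, whose invariant densities equal*
$$f_0+\varepsilon\operatorname{Re}(\varphi+1/\varphi)+\text{constant}$$
*outside a compact subset of $\mathcal D$.*

### 6.2. Proof of Proposition 1

The methods are those of Stampacchia (1965) and Nash (1958). For existence and positivity on Lipschitz domains, see also Droniou and Vázquez (2009).

**Proof of i).** The operator $\mathcal L$ has compact resolvent and $\mathcal L1=0$. By the Fredholm alternative, (1) has a non-zero real solution in $H^1$.

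Let $g$ be any real solution, let $\varepsilon>0$, and put $w=\log(g_++\varepsilon)$. For an open half-line $\mathcal J$, use in (1) the test function
$$v=\int_0^{g_+}(y+\varepsilon)^{-2}\,\mathbf 1_{\mathcal J}(\log(y+\varepsilon))\,dy .$$
With $E=\{g>0,\ w\in\mathcal J\}$, this gives
$$\int_Ea\nabla w\cdot\nabla w=2\int_E\frac g{g+\varepsilon}\,b\cdot\nabla w .$$
Since $\nabla w=0$ almost everywhere on $\{g\le0\}$, we obtain
$$\|\mathbf 1_{\{w\in\mathcal J\}}\nabla w\|_2\le2L^2|\{w\in\mathcal J\}|^{1/2}.$$

Let $t_0$ be a median of $w$ under the uniform law on $\mathcal D$, and put $y(t)=\|(w-t)_+\|_1$. For almost every $t\ge t_0$, the Cauchy–Schwarz inequality and (5) give
$$y(t)\le C|\{w>t\}|^{1+1/d}=C(-y'(t))^{1+1/d}.$$
Hence $y(t_0)\le C$, and $(y^{1/(d+1)})'\le-c$ as long as $y>0$. It follows that $w\le t_0+C$. The same argument applied to $-w$ gives $w\ge t_0-C$. Letting $\varepsilon\to0$, we find
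$$\operatorname{ess\,sup}g_+\le C\operatorname{ess\,inf}g_+ .$$
This applies to both $g$ and $-g$, so a non-zero solution has a strict sign. In particular, a solution with zero integral vanishes. Existence, uniqueness and the two-sided bound follow. Taking $v=f$ in (1) gives $\|\nabla f\|_2\le2L^2\|f\|_2$.

**Proof of ii).** By density, we may take $u$ real and bounded. Put $u_t=P_tu$ and $Y(t)=\int u_t^2f$. By (1), $\int u_tf$ is constant. For $t>0$, both $u_tf$ and $u_t^2$ belong to $H^1$, and
$$Y'=-2\mathcal E(u_t,u_tf)=-\int f\,a\nabla u_t\cdot\nabla u_t-\frac12\int(a\nabla f-2bf)\cdot\nabla(u_t^2)\le-c\|\nabla u_t\|_2^2, \tag{6}$$
since the last integral vanishes. We conclude with $\operatorname{Var}_f(u_t)\le\|f\|_\infty\lambda_1^{-1}\|\nabla u_t\|_2^2$.

**Proof of iii).** Suppose also that $\|u\|_1=1$. Positivity and invariance give $\|u_t\|_1\le C\int fP_t|u|\le C$. By (4) and (6),
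$$Y\le C_1(-h^2Y'+h^{-d})\qquad\text{for all }h\le r .$$
When $Y\ge2C_1r^{-d}$, the choice $h^{-d}=Y/(2C_1)$ gives $Y'\le-cY^{1+2/d}$. Since $Y$ is non-increasing, $Y(t)\le Ct^{-d/2}$ for $t\le1$. This is the first bound.

Interpolation with $\|P_t\|_{\infty\to\infty}\le1$ gives $\|P_t\|_{p\to2p}\le(Ct^{-d/4})^{1/p}$. Compose these bounds with $p=2^k$ and $t=2^{-k-1}$ for $0\le k<l$. We get $\|P_{1-2^{-l}}\|_{1\to2^l}\le C$, uniformly in $l$. Letting $l\to\infty$ gives $\|P_1\|_{1\to\infty}\le C$, and the bound for $t\ge1$ follows. ∎

### 6.3. Proof of Proposition 2

**Step 1: dimensions.** By induction, each term of (2) is contained in the corresponding term for $j+1$. Thus the spaces are nested. If $\dim W_l^i\le2^{l+1}$ for all $l<j$, then
$$\dim W_j^i\le2^j\Big(1+4d^2\sum_{l\ge0}2^{-\tau(l)}\Big)\le2^j\Big(1+\frac{\pi^2}{12}\Big)\le2^{j+1}.$$
Consequently $\dim V_j\le\sum_{i\ge1}2^{j-i}=2^j$.

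**Step 2: choice of $i$.** In this proof, sup-norms of coefficients are taken over $\mathcal Q$. By Jackson's theorem (Lemma 13), we can write $a=\sum_{k\ge0}a_k$ and $b=\sum_{k\ge0}b_k$. Here $a_k$ is symmetric, the entries of $a_k$ and $b_k$ belong to $\mathcal P_k$, and
$$\|a_k\|_\infty\le C2^{-k\gamma/d},\qquad\|b_k\|_\infty\le C2^{-ks/d}.$$
Put $\sigma_k=2^{(k+\tau(k))s/d}\ge1$. Since $2^{\tau(k)}\le16d^2(k+1)^2$ and $\gamma>s$, there is an index $k_0$, the same for the whole class, such that
$$\sum_{k>k_0}\sigma_k\|a_k\|_\infty\le\frac1{8L}.$$

The sums $\sum_{k\le k_0}a_k$ range over a bounded subset of a finite-dimensional space. This subset has a finite net of radius $1/(8L\sigma_{k_0})$ made of symmetric fields whose entries lie in $\mathcal P_{k_0}$ and have rational coefficients. For a suitable element $a^*$ of the net,
$$a^*-a=\sum_{k\ge0}\tilde a_k,\qquad\tilde a_k\in\mathcal P_k^{\,d\times d},\qquad\sum_k\sigma_k\|\tilde a_k\|_\infty\le\frac1{4L}. \tag{7}$$
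In particular $a^*\succeq I/(2L)$. Thus $a^*=a^{(i)}$ for some $i\le i_0$, where $i_0$ is the same for the whole class, and
$$\|\nabla G_iF\|_2\le2L\|F\|_2. \tag{8}$$

**Step 3: a recursion for the errors.** For $j\in\mathbb Z$, choose $v_j,w_j\in W_j^i$ attaining, respectively,
$$e_j=\min_{v\in W_j^i}\|f-v\|_2,\qquad\epsilon_j=\min_{w\in W_j^i}\|\nabla(f-w)\|_2 .$$
Put $B_j=1+\sup_{l\le j}2^{ls/d}\epsilon_l$. Since $\epsilon_l\le\|\nabla f\|_2\le C$, these numbers are finite and $B_{-1}\le C$. We claim that
$$e_j\le C2^{-j\gamma/d}B_j,\qquad j\in\mathbb Z. \tag{9}$$
For $j<0$ this follows from $\|f\|_2\le C$. For $j\ge0$, the inclusion $E_j\subset W_j^i$ and Lemma 9 give
$$e_j\le\|(I-\Pi_{E_j})(f-w_j)\|_2\le\lambda_{2^j}^{-1/2}\epsilon_j\le C2^{-j/d}\epsilon_j .$$

For $j\ge0$, the function
$$G_i\Big(2\sum_{l=0}^jb_{j-l}\,v_{l-\tau(l)}+\sum_{k\ge0}\tilde a_k\nabla w_{j-k-\tau(k)}\Big)$$
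belongs to $W_j^i$, because the terms with $k>j$ vanish. Comparing it with (3) and using (8), we get
$$\epsilon_j\le4L\sum_{k>j}\|b_k\|_\infty\|f\|_2+4L\sum_{l=0}^j\|b_{j-l}\|_\infty\,e_{l-\tau(l)}+2L\sum_{k\ge0}\|\tilde a_k\|_\infty\,\epsilon_{j-k-\tau(k)} .$$
Multiply by $2^{js/d}$, and put $\eta_l=2^{(\gamma\tau(l)-l)/d}$. By (7), (9) and $\gamma-s=1$,
$$2^{js/d}\epsilon_j\le C+C\sum_{l=0}^j\eta_lB_{l-1}+\frac12B_j .$$

**Step 4: conclusion.** The right-hand side is non-decreasing in $j$. Taking the supremum over indices up to $j$ and absorbing the last term gives
$$B_j\le S_j:=C_2+C_2\sum_{l=0}^j\eta_lB_{l-1},\qquad j\ge-1,$$
for a constant $C_2$. Therefore $S_j\le(1+C_2\eta_j)S_{j-1}$. Since $\sum_l\eta_l<\infty$, the sequence $B_j$ is bounded, uniformly over the class. Finally, by (9),
$$\|f-\Pi_{V_j}f\|_2\le e_{j-i-1}\le C2^{(i_0+1)\gamma/d}\,2^{-j\gamma/d}.\qquad∎$$

### 6.4. Proof of Proposition 3

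Put $\bar P_tu=P_tu-\int uf$. For an orthonormal basis $(e_k)$ of $V$, put
$$\Gamma(t)=\sum_k\int f\,e_k\,\bar P_te_k .$$
Then $\Gamma(l\delta)=\sum_k\operatorname{Cov}(e_k(X_1),e_k(X_{1+l}))$.

By Proposition 1, $\|\bar P_t\|_{2\to2}\le Ce^{-ct}$, so $|\Gamma(t)|\le CNe^{-ct}$. We also have $|\Gamma(t)|\le\|f\|_\infty\|\bar P_t\|_{S_1}$. With $t'=\min(t,1)$, write $\bar P_t=\bar P_{t-t'}P_{t'/2}P_{t'/2}$ and note that
$$\|P_{t'/2}\|_{S_2}^2\le|\mathcal D|\,\|P_{t'/2}\|_{1\to2}^2\le C(t')^{-d/2}.$$
Together these bounds give
$$|\Gamma(t)|\le Ce^{-ct}\min\big(N,\ \min(t,1)^{-d/2}\big).$$
The right-hand side is non-increasing, and its integral over $(0,\infty)$ is at most $C\omega(N)$. Hence
$$\mathbf E\|\hat f_V-\Pi_Vf\|_2^2\le\frac1m\Big(\Gamma(0)+2\sum_{l\ge1}|\Gamma(l\delta)|\Big)\le\frac Cm\Big(N+\frac{\omega(N)}\delta\Big).$$
The result follows because $m\ge n/5$. ∎

### 6.5. Proofs of Theorems 4 and 5

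Put $\Xi(u)=m^{-1}\sum_{i>n-m}u(X_i)-\int uf$. The selection criterion equals $\|\hat f_j-f\|_2^2-2\Xi(\hat f_j)-\|f\|_2^2$.

Fix $j\le J$. Let $u_l$ be $\hat f_l-\hat f_j$ divided by its norm, with $u_l=0$ if the norm vanishes, and put $Z=\max_{l\le J}|\Xi(u_l)|$. For $x=\|\widehat f-f\|_2$ and $y=\|\hat f_j-f\|_2$, the definition of $\hat\jmath$ gives $x^2-y^2\le2Z(x+y)$. Thus
$$x\le y+2Z .$$

The first $m$ observations and the last $m$ observations are separated by a time $t\ge T/3\ge1$. By Proposition 1, $p_t(x_1,x_2)\le Cf(x_2)$. The joint law of the two blocks is therefore at most $C$ times the product of their laws. Under the product law, condition on the first block and apply Proposition 3 with $N=1$. This gives
$$\mathbf EZ^2\le\sum_{l\le J}\mathbf E\,\Xi(u_l)^2\le C(J+1)/T .$$
Minkowski's inequality now proves Theorem 4.

For Theorem 5, put $N=\min\big(n^{d/(2\gamma+d)},\ T^{d/(2\gamma+d-2)}\big)$ and choose $j$ with $2^j\le N<2^{j+1}$. Since $\gamma>1$, we have $1\le N\le T$, so $0\le j\le J$. Propositions 2 and 3 give
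$$R_n^2(\hat f_j,f)\le C\Big(N^{-2\gamma/d}+\frac Nn+\frac{\omega(N)}T\Big)\le C\rho_{n,\delta}^2(\gamma).$$
The remainder in Theorem 4 is also at most $C\rho_{n,\delta}(\gamma)$. ∎

### 6.6. Proof of Theorem 6

**Step 1: a parametric submodel.** Take a compactly supported $\psi\in C^{\lceil\gamma\rceil+1}(\mathbb R^d)$ with zero integral, such that the functions $\psi_{lk}=2^{ld/2}\psi(2^l\cdot-k)$ are orthonormal (Daubechies, 1992). For each $l\ge l_0$, with $l_0$ large enough, choose a set $\mathcal K_l$ of at least $c2^{ld}$ indices $k$ for which the supports of the $\psi_{lk}$ are disjoint and contained in $\mathcal D$.

Let $\mathcal J$ be a finite set of levels $l\ge l_0$, and let the numbers $\varepsilon_l>0$ satisfy
$$\sum_{l\in\mathcal J}\varepsilon_l2^{l(\gamma+d/2)}\le c_0. \tag{10}$$
For $|\theta_{lk}|\le\varepsilon_l$, put $U_\theta=\sum_{l\in\mathcal J}\sum_{k\in\mathcal K_l}\theta_{lk}\psi_{lk}$. If the constant $c_0$ is small enough, then $\|U_\theta\|_\infty\le1$ and $|\nabla U_\theta|_s\le1$. Thus $(I,\nabla U_\theta/2)\in\Sigma(s,L)$, with invariant density $f_\theta=e^{U_\theta}/\int e^{U_\theta}$.

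**Step 2: Fisher information.** The $\mathbb L_1(\mathcal D^n)$ norm of a product $\prod_{i<n}q_i(x_i,x_{i+1})$ is at most $|\mathcal D|\prod_i\|q_i\|_{\mathbb L_2(\mathcal D^2)}$. By Lemma 11, the density of the sample is therefore continuously differentiable in $\theta$ as an element of $\mathbb L_1(\mathcal D^n)$, and its derivatives vanish where it does. The score in a direction $u$ is
$$u(X_1)-\int uf_\theta+\sum_{i<n}\frac{\dot p}{p_{U_\theta}}(X_i,X_{i+1}).$$
These terms are martingale differences, because $\int\dot p(x,y)\,dy=0$. Hence the Fisher information satisfies
$$\mathcal I_\theta(u)\le\|u\|_\infty^2+Cn\min\big(\|u\|_\infty^2,\ \delta\|\nabla u\|_\infty^2\big).$$
It is a quadratic form in $u$. Apply the bound to $u=\sum_{k\in\mathcal K_l}\pm\psi_{lk}$, for which $\|u\|_\infty\le C2^{ld/2}$ and $\|\nabla u\|_\infty\le C2^{l+ld/2}$. Averaging over the signs gives
$$\sum_{k\in\mathcal K_l}\mathcal I_\theta(\psi_{lk})\le C2^{ld}\min(n,4^lT). \tag{11}$$

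**Step 3: conclusion.** Give the $\theta_{lk}$ independent priors as in Lemma 15, with $\varepsilon=\varepsilon_l$. Since $\psi_{lk}$ has zero integral and unit norm,
$$\frac\partial{\partial\theta_{lk}}\int f_\theta\psi_{lk}=\operatorname{Var}_{f_\theta}(\psi_{lk})\ge\inf f_\theta\ge c .$$
Apply Lemma 15 to $\int f_\theta\psi_{lk}$, conditionally on the other coordinates. Bessel's inequality, the convexity of $x\mapsto1/x$ and (11) then show that every estimator satisfies
$$\sup_\theta R_n^2(\tilde f,f_\theta)\ge c\sum_{l\in\mathcal J}\frac{2^{ld}}{\min(n,4^lT)+\varepsilon_l^{-2}} .$$

We use this bound twice. Both choices below satisfy (10) and are available when $T\ge T_0$.

First, let $\mathcal J$ consist of the largest $l$ with $2^l\le n^{1/(2\gamma+d)}$, and take $\varepsilon_l=c_0n^{-1/2}$. The bound is at least $cn^{-2\gamma/(2\gamma+d)}$.

Second, let $\mathcal J$ consist of all $l\ge l_0$ with $2^l\le T^{1/(2\gamma+d-2)}$, and take $\varepsilon_l=c_02^{-l-1}T^{-1/2}$. The bound is at least $cT^{-1}\sum_{l\in\mathcal J}2^{l(d-2)}$. This has order $\log T/T$ if $d=2$, and $T^{-2\gamma/(2\gamma+d-2)}$ if $d\ge3$. ∎

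### 6.7. Proof of Theorem 7

Constants may now depend on $b$ and $\delta$, but not on $K$, $h$ or $n$.

**Step 1: the singularity.** Place the vertex at $0\in\mathbb C$, so that $\mathcal D$ coincides near $0$ with $\{0<\arg z<\vartheta\}$. Let $b\in C_c^\infty(\mathcal D)^2$. By (1) and the conformal invariance of the Dirichlet integral, $w\mapsto f(w^{1/\mu})$ is an $H^1$ harmonic function on a small upper half-disc, with the weak Neumann condition on the diameter. Its even extension is harmonic. Hence, near the vertex,
$$f(z)=\operatorname{Re}\Phi(z^\mu)=\Phi(0)+\Phi'(0)\operatorname{Re}z^\mu+O(|z|^{2\mu}), \tag{12}$$
where $\Phi$ is holomorphic near $0$ with real Taylor coefficients.

The drifts for which $\Phi'(0)\ne0$ are dense. Indeed, by Schwarz reflection, a conformal map of $\mathcal D$ onto the disc has the form $\varphi(z)=\varphi_0(z^\mu)$ near the vertex, with $\varphi_0$ holomorphic and $\varphi_0'(0)\ne0$. Rotate it so that $\varphi_0(0)=\mathrm i$. The perturbation in Lemma 12 then adds $2\varepsilon\varphi_0'(0)$ to $\Phi'(0)$. From now on, assume that $\Phi'(0)\ne0$.

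**Step 2: the mean of the estimator is locally close to a polynomial.** Put $N=h^{-2}\int K^2\ge1$ and $k_j(y)=h^{-2}K(\mathbf A_jy/h)$. Then $\int k_j=1$ and $\int k_j^2=N$.

Choose a smooth function $\chi$ equal to one on $[0,\vartheta]$ and supported in an interval of length less than $2\pi$. Using the corresponding branch of the argument, define
$$F(z)=\chi(\arg z)\operatorname{Re}\big(\Phi(z^\mu)-\Phi(0)\big).$$
On a fixed punctured disc, $|\partial^\alpha F(z)|\le C_\alpha|z|^{\mu-|\alpha|}$. If $h_0\le r$ and $t>0$ are small enough, then
$$\mathbf E\hat f_{K,h}(x)=\Phi(0)+\int k_j(y)F(x+y)\,dy\qquad\text{for }x\in\mathcal D_j,\ |x|<t .$$

Fix an integer $\nu>\mu+1$. By the Cauchy–Schwarz inequality, the part of the integral over $|y|\le2t$ is at most $C\sqrt N\,t^{1+\mu}$ in absolute value. On the disc $|x|<t$, the remaining part has derivatives of order $\nu$ bounded by
$$C\sqrt N\Big(\int_{|y|>2t}|y|^{2\mu-2\nu}dy\Big)^{1/2}\le C\sqrt N\,t^{1+\mu-\nu}.$$
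By Taylor's formula, there is a polynomial $q_j$ of degree less than $\nu$ such that
$$|\mathbf E\hat f_{K,h}-q_j|\le C\sqrt N\,t^{1+\mu}\qquad\text{on }\mathcal D_j\cap\{|x|<t\}. \tag{13}$$

**Step 3: the bias.** Let $S$ be the sector of radius one and angle $\vartheta$. Consider the space spanned by $\operatorname{Re}z^\mu$ and the polynomials of degree less than $\nu$. Its non-zero elements are real-analytic on $S$, so their zero sets have measure zero. By compactness of its unit sphere, there is $\eta>0$ such that every non-zero element $g$ satisfies
$$\big|\{z\in S:|g(z)|\le\eta\sup\nolimits_S|g|\}\big|\le|S|/(2\kappa).$$
Since $\mu$ is not an integer, $\operatorname{Re}z^\mu$ is at a positive distance from these polynomials. Therefore $\int_E(\operatorname{Re}z^\mu-q)^2\ge c$ for every polynomial $q$ of degree less than $\nu$ and every $E\subset S$ with $|E|\ge|S|/\kappa$.

One of the sets $\mathcal D_j$ occupies at least a fraction $1/\kappa$ of $tS$. By rescaling, (12) and (13) give
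$$\|\mathbf E\hat f_{K,h}-f\|_2\ge t^{1+\mu}\big(c-Ct^\mu-C\sqrt N\,t\big).$$
Taking $t$ to be a small constant times $N^{-1/2}$, we obtain
$$\mathrm B^2:=\|\mathbf E\hat f_{K,h}-f\|_2^2\ge cN^{-1-\mu}. \tag{14}$$

**Step 4: the variance.** On the centred subspace of the complex space $\mathbb L_2(f\,dx)$, the norm of $P_\delta$ is at most $\varrho=e^{-c\delta}<1$. Let $u$ be real and centred. Put $M=e^{\mathrm i\alpha}P_\delta$ and $v=(I-M)^{-1}u$. With the inner product of this space, $2\pi$ times the spectral density of $(u(X_i))$ at $\alpha$ equals
$$\operatorname{Re}\langle(I+M)v,(I-M)v\rangle=\|v\|^2-\|Mv\|^2\ge\frac{1-\varrho}{1+\varrho}\|u\|^2 .$$
It follows that $\operatorname{Var}\big(\sum_{i\le n}u(X_i)\big)\ge cn\operatorname{Var}_f(u)$. Apply this to the kernel at each $x$, use $f\ge c$ and integrate over $\mathcal D$. We get
$$R_n^2(\hat f_{K,h},f)\ge\mathrm B^2+\frac{cN}n-\frac{C(1+\mathrm B^2)}n .$$
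For large $n$, (14) bounds this from below by $c(N^{-1-\mu}+N/n)-C/n$, and hence by $cn^{-(1+\mu)/(2+\mu)}$. ∎

### 6.8. Proof of Theorem 8

**Step 1: the domain.** Put $\Psi(w)=w+\eta\sum_{l\ge1}2^{-l\mu}w^{2^l}$, with $\eta>0$ so small that $|\Psi'-1|\le1/4$ on the closed unit disc. Then $\Psi$ is $C^1$ and bi-Lipschitz there, and it maps the open disc onto a $C^1$ domain $\mathcal D$. Apply Lemma 12 with $b_0=0$ and $\varphi=\Psi^{-1}$. Near the boundary, we obtain $f=\text{constant}+\varepsilon\operatorname{Re}H$, where $H=\varphi+1/\varphi$ and $\varepsilon\ne0$.

**Step 2: large derivatives.** We may increase $\nu$, so assume that $q=\nu-\mu\ge2$ satisfies
$$\sum_{i\in\mathbb Z\setminus\{0\}}\big(2^ie^{1-2^i}\big)^q\le\frac12 .$$
Let $t=2^{-k}$, with $k$ large, and let $|w|=e^{-qt}$. In the series for $w^\nu\Psi^{(\nu)}(w)$, the term $l=k+i$ has modulus at most $\eta t^{-q}e^{-q}(2^ie^{1-2^i})^q$. For $i=0$, the ratio of the modulus to this bound tends to one. Hence $|\Psi^{(\nu)}(w)|\ge ct^{\mu-\nu}$. Summing the moduli also gives $|\Psi^{(i)}(w)|\le Ct^{\mu-i}$ for $2\le i\le\nu$.

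Differentiate the identity $H(\Psi(w))=w+1/w$ repeatedly. By induction, $|H^{(i)}(\Psi(w))|\le Ct^{\mu-i}$ for $2\le i\le\nu$. At order $\nu$, each term containing $H^{(i)}$ with $2\le i<\nu$ also contains a derivative of $\Psi$ of order at least two, and is $O(t^{2\mu-1-\nu})$. Therefore
$$H^{(\nu)}(\Psi(w))\,\Psi'(w)^\nu=-\frac{1-w^{-2}}{\Psi'(w)}\,\Psi^{(\nu)}(w)+o(t^{\mu-\nu}).$$
On the arc $\mathcal C=\{\Psi(e^{-qt+\mathrm i\alpha}):\pi/6\le\alpha\le\pi/3\}$, it follows that
$$\max_{|\beta|=\nu}|\partial^\beta f|\ge ct^{\mu-\nu}. \tag{15}$$

**Step 3: counting.** Since $|\Psi'-1|\le1/4$, both coordinates are monotone along $\mathcal C$, with speed bounded from below. For small $t$, the distance from $\mathcal C$ to the boundary is at least $\frac34(1-e^{-qt})\ge t$. We can thus find at least $c_1/t$ open discs of radius $t$ in $\mathcal D$, centred on $\mathcal C$, whose projections onto each axis are disjoint. The function $f$ is harmonic on these discs.

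Choose a sufficiently small dyadic $t$ of order $1/N$, with $8N\le c_1/t$. Each of the $4N$ sides of the rectangles meets at most one disc. So at least $c_1/(2t)$ discs lie inside a single rectangle.

Let $D_z$ be such a disc, with centre $z$. Let $\chi_t$ be a fixed smooth radial bump of integral one, rescaled to this disc. The mean value property and integration by parts give, for $|\beta|=\nu$,
$$|\partial^\beta f(z)|=\Big|\int(f-g)\,\partial^\beta\chi_t\Big|\le Ct^{-\nu-1}\|f-g\|_{\mathbb L_2(D_z)} .$$
By (15), each of these discs contributes at least $ct^{2\mu+2}$ to $\|f-g\|_2^2$. The total is at least $ct^{2\mu+1}\ge cN^{-2\mu-1}$. ∎

### 6.9. Proofs of Lemmas 9–12

**Proof of Lemma 9.** We use the smoothing operator of BKLP with the uniform kernel:
$$S_hu(x)=\int_{[0,1]^d}u(x+hA_x^{-1}y)\,dy,\qquad0<h\le r .$$
For smooth $u\in H^1$,
$$|S_hu(x)-u(x)|\le Ch\int_0^1\!\int_{[0,1]^d}|\nabla u(x+thA_x^{-1}y)|\,dy\,dt .$$
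On each $\mathcal D_j$, the map $x\mapsto x+thA_x^{-1}y$ is a translation into $\mathcal D$. Minkowski's inequality and the density of smooth functions give
$$\|S_hu-u\|_2\le C_3h\|\nabla u\|_2\qquad\text{for all }u\in H^1 .$$
Moreover, $\|S_hu\|_2^2\le\|S_hu\|_\infty\|S_hu\|_1\le\kappa h^{-d}\|u\|_1^2$. This proves (4).

We also have $\|S_h\|_{S_2}^2=|\mathcal D|h^{-d}$. The embedding $H^1\subset\mathbb L_2$ is thus a norm limit of compact operators, and connectedness gives $\lambda_1>0$. If $\lambda_k\le(2C_3h)^{-2}$, then $\|S_h\phi_i\|_2\ge1/2$ for all $i\le k$, so that $k+1\le4|\mathcal D|h^{-d}$. For large $k$, this last inequality fails with $h=(4|\mathcal D|/k)^{1/d}\le r$. Hence $\lambda_k\ge ck^{2/d}$.

For (5), put $v=|\{u\ne0\}|$, so that $\|u\|_1\le\sqrt v\,\|u\|_2$. If $h=(4\kappa v)^{1/d}\le r$, use (4) with this $h$. Otherwise $v\ge c$, and we use
$$\|u\|_2^2\le\lambda_1^{-1}\|\nabla u\|_2^2+|\mathcal D|^{-1}\|u\|_1^2\le\lambda_1^{-1}\|\nabla u\|_2^2+\tfrac12\|u\|_2^2 .\qquad∎$$

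**Proof of Lemma 10.** We use the exponential perturbation of Davies (1989). For $\xi\in\mathbb R^d$ with $|\xi|\le\delta^{-1/2}$, put $Q_t=e^{\xi\cdot x}P_te^{-\xi\cdot x}$, with generator $\mathcal L_\xi$.

In the weak form of the equation $(\zeta-\mathcal L)(e^{-\xi\cdot x}w)=e^{-\xi\cdot x}u$, replace the conjugate test function by $e^{g+\xi\cdot x}\bar v$. This substitution is a bijection of $H^1$, and the terms containing $\nabla g$ cancel. Thus $(\zeta-\mathcal L_\xi)w=u$ is equivalent to
$$\int e^g\Big\{\zeta w\bar v+\tfrac12(\nabla w-\xi w)\cdot\big(\nabla\bar v+(\xi-2\beta)\bar v\big)\Big\}=\int e^gu\bar v\qquad\text{for all }v\in H^1. \tag{16}$$

Take $v=w$ and put $\mathcal N=|\zeta|\|w\|_2^2+\frac12\|\nabla w\|_2^2$. If $|\arg\zeta|\le2\pi/3$, then
$$\big|\zeta\|w\|_2^2+\tfrac12\|\nabla w\|_2^2\big|\ge\mathcal N/2 .$$
Since $|e^g-1|\le1/4$, the weight changes this expression by at most $\mathcal N/4$. The other terms on the left of (16) are bounded by
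$$C\big(\delta^{-1/2}\|w\|_2\|\nabla w\|_2+\delta^{-1}\|w\|_2^2\big).$$
This is at most $\mathcal N/8$ when $|\zeta|\ge C_4/\delta$, for a large constant $C_4$. The form in (16) therefore has modulus at least $\mathcal N/8$ on the diagonal. By the Lax–Milgram lemma, the region
$$\Omega=\{|\arg\zeta|\le2\pi/3,\ |\zeta|\ge C_4/\delta\}$$
lies in the resolvent set of $\mathcal L_\xi$, and on it $|\zeta|\|w\|_2+|\zeta|^{1/2}\|\nabla w\|_2\le C\|u\|_2$.

Take $t=\delta/d$ in the formula $Q_t=(2\pi\mathrm i)^{-1}\int_{\partial\Omega}e^{\zeta t}(\zeta-\mathcal L_\xi)^{-1}d\zeta$. Since $\int_{\partial\Omega}|e^{\zeta t}||d\zeta|\le C/\delta$, we obtain
$$\|(I+\delta\Lambda)^{1/2}Q_{\delta/d}\|_{2\to2}\le C .$$
Hölder's inequality for Schatten norms and Lemma 9 give
$$\|Q_\delta\|_{S_2}^2\le\|Q_{\delta/d}\|_{S_{2d}}^{2d}\le C\sum_k(1+\delta\lambda_k)^{-d}\le C\delta^{-d/2}.$$
The case $\xi=0$ is the first claim.

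The kernel of $Q_\delta$ is $e^{\xi\cdot(x-y)}p(x,y)$. Summing over the $2d$ vectors $\xi$ of length $\delta^{-1/2}$ along the coordinate axes gives
$$\iint|p(x,y)|^2\exp\big(2\max\nolimits_i|x_i-y_i|/\sqrt\delta\big)\,dx\,dy\le C\delta^{-d/2}.$$
The reciprocal of the weight has integral at most $C\delta^{d/2}$. The Cauchy–Schwarz inequality proves the second claim. ∎

**Proof of Lemma 11.** Extend $U\mapsto p_U$ to the complexification of $\mathcal U$. By Lemma 14, the associated operators are holomorphic along every complex line. By Lemma 10 with $g=0$, they are locally bounded in $S_2$. Hence the map is holomorphic with values in $\mathbb L_2(\mathcal D^2)$.

If $\nabla u=0$ on $\mathcal D$, then $\dot p=0$. Otherwise put
$$\varrho=\max\Big(\frac1{5\|u\|_\infty},\ \frac1{\sqrt\delta\,\|\nabla u\|_\infty}\Big).$$
For complex $z$ with $|z|\le\varrho$, Lemma 10 applies with $B=1$. If the first term is the larger, take $g=zu$ and $\beta=\nabla U/2$. Otherwise take $g=0$ and $\beta=\nabla(U+zu)/2$. In both cases $\iint|p_{U+zu}|\le C$.

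Write $p_{U+zu}=\sum_kz^k\pi_k$, so that $\pi_0=p_U$ and $\pi_1=\dot p$. Cauchy's estimates give $\iint|\pi_k|\le C\varrho^{-k}$. The function $M=\sum_k(\varrho/2)^k|\pi_k|$ therefore satisfies $\iint M\le C$.

We now use positivity, as in the inequality of Glaeser (1963). For almost every $(x,y)$,
$$0\le\pi_0+z\pi_1+4z^2\varrho^{-2}M$$
holds for all rational $z\in[-\varrho/2,\varrho/2]$, and hence for all real $z$ in this interval. Where $M>0$, the value $z=-\varrho^2\pi_1/(8M)$ belongs to the interval, because $|\pi_1|\le2M/\varrho$. It gives
$$\pi_1^2\le16\varrho^{-2}M\pi_0 .$$
This also holds where $M=0$, and it implies both remaining assertions. ∎

**Proof of Lemma 12.** Let $\chi$ be smooth, equal to zero on $[0,1/4]$ and to one on $[1/2,1]$. The function $u_0(w)=\chi(|w|)\operatorname{Re}(w+1/w)$ is smooth on the closed unit disc. It is harmonic near the circle, where its normal derivative vanishes.

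Let $u$ be $u_0\circ\varphi$ minus its mean. Then $u$ is bounded, belongs to $H^1$, and satisfies $\Delta u\in C_c^\infty(\mathcal D)$. For $v\in H^1$, the function $v\circ\varphi^{-1}$ has a finite Dirichlet integral on the disc, so it belongs to the Sobolev space of the disc. Conformal invariance and Green's formula on the disc give
$$\int\nabla u\cdot\nabla v=-\int v\,\Delta u .$$
In particular $\int\Delta u=0$. On a connected open set, a test function with zero integral is the divergence of a test field. Thus $\Delta u=\operatorname{div}F$ with $F\in C_c^\infty(\mathcal D)^2$, and $\int\nabla u\cdot\nabla v=\int F\cdot\nabla v$ for all $v\in H^1$.

The density $f_0$ is bounded from below, and it is smooth inside $\mathcal D$ by interior elliptic regularity. For small $\varepsilon$, put
$$f_\varepsilon=f_0+\varepsilon u,\qquad b_\varepsilon=\frac{2b_0f_0+\varepsilon F}{2f_\varepsilon}.$$
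This pair satisfies (1), $\int f_\varepsilon=1$, and $b_\varepsilon\to b_0$ in $C_c^\infty(\mathcal D)^2$. ∎

## Appendix A: Classical results

**Lemma 13** (Jackson's theorem; Timan, 1963, Chapter 5). *For $\sigma>0$ there is $C=C(\sigma,d,R)$ with the following property. For every integer $M\ge1$, each function $g$ is within $C|g|_\sigma M^{-\sigma}$, uniformly on $\mathcal Q$, of a polynomial of degree less than $M$ in each variable.*

**Lemma 14** (Kato, 1976, Theorems VII.4.2 and IX.2.6). *Let $(\mathcal E_z)_{z\in\mathbb C}$ be closed sectorial forms with a common dense domain. Suppose that $z\mapsto\mathcal E_z(u,u)$ is entire for each $u$ in this domain. Then the associated semigroup, at any fixed positive time, is an entire function of $z$ in operator norm.*

**Lemma 15** (van Trees inequality; see Gill and Levit, 1995). *Let $(q_t)_{|t|\le\varepsilon}$ be probability densities, continuously differentiable in $\mathbb L_1$, whose derivatives vanish where $q_t=0$. Let $\mathcal I(t)$ be their Fisher information, and let $\Theta$ be a $C^1$ function. Under the prior density $\varepsilon^{-1}\cos^2(\pi t/(2\varepsilon))$, every estimator $\hat\Theta$ satisfies*
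$$\mathbf E\big(\hat\Theta-\Theta(t)\big)^2\ge\frac{(\mathbf E\,\Theta'(t))^2}{\mathbf E\,\mathcal I(t)+\pi^2\varepsilon^{-2}} .$$
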